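\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bI}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\fP}{\mathfrak P}
\newcommand{\AW}{\mathcal{AW}_2}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Diag}{Diag}
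\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\av}{av}

\title{A Quartic Convexity Threshold for the Adapted Wasserstein Stability of Multi-Asset Optimal Transport Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much convexity of the running cost is needed for calibration by semimartingale optimal transport to be stable in the adapted Wasserstein distance $\AW$. We consider finitely many option prices and a deterministic initial state. The costs are independent of time and state, are bounded on their domain, impose bounded and uniformly elliptic characteristics, and are uniformly convex of power $p\geq2$.

For $p>4$ in dimension $d\geq2$, and for $p=4$ in dimension $d\geq3$, we construct such a cost for which stability fails with one put per asset. On the interior of the admissible price set, the optimal law is unique and narrowly continuous, and the optimal multiplier is locally Lipschitz. Nevertheless, on each compact subset of an open dense set of these prices, the optimal laws of distinct price vectors are uniformly separated in $\AW$.

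The power four cannot be lowered. For $p<4$ and in every dimension, the optimal law is $\AW$-continuous on the relative interior of the admissible set for bounded uniformly continuous payoffs. For $C_b^3$ payoffs it is locally H\"older with exponent $1/p-1/4$. When $2<p<4$ and $d\geq3$, no larger exponent is valid for all such costs.
\end{abstract}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Finitely many option prices are compatible with many models. Optimal transport calibration selects one of them by minimizing a convex cost of the drift and covariance. The cost is chosen by the user, so it is useful to know which of its properties make the selected model depend continuously on the prices. Strict convexity is the natural candidate, since it makes the optimal characteristics a continuous function of the derivatives of the dual potential. We show that it is not sufficient, and we find the power of uniform convexity at which stability is lost.

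Given a running cost $F$ and a price vector $\pi$, the problem is
\[
 \cV(\pi)=\inf\Big\{\E^{\bP}\int_0^TF(\alpha_t,\beta_t)\,dt:\ \bP\text{ reproduces the prices }\pi\Big\},
\]
where $\bP$ is the law of a continuous semimartingale in $\R^d$ with drift $\alpha$, covariance $\beta$ and a fixed initial state. Let $\fP=\{\cV<\infty\}$. Chassagneux, Cr\'epey, Loeper and Ruelland~\cite{CCLR} proved that the optimal law $\bP^{\star,\pi}$ is unique and continuous on $\inter\fP$ in the adapted Wasserstein distance $\AW$. They derive the feedback form of the optimizer under strict convexity. Their stability theorem requires much more, including a bounded Lipschitz Hessian for the Hamiltonian $H=F^*$. This forces $F$ to be strongly convex, which is the case $p=2$ of the condition
\[
 F\Big(\frac{\xi+\xi'}2\Big)+c_F|\xi-\xi'|^p\leq\frac{F(\xi)+F(\xi')}2 .
\]
We study how large $p$ can be, within the class of costs that do not depend on $(t,x)$, are bounded on their domain, and impose bounded and uniformly elliptic characteristics.

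\medskip

Our main result is a counterexample for $p>4$, $d\geq2$ and for $p=4$, $d\geq3$ (Theorem~\ref{thm:separation}). The state variables are the log-prices of $d$ martingale assets, the reference model is Black--Scholes, and one put is quoted on each asset. Duality, uniqueness and local Lipschitz continuity of the multiplier all hold on $\inter\fP$, and the law of each single asset is $\AW$-continuous. However, let $K\subset\inter\fP$ be a compact set on which no quote equals its reference price. Then
\[
 \inf\big\{\AW(\bP^{\star,\pi},\bP^{\star,\tilde\pi}):\ \pi,\tilde\pi\in K,\ \pi\neq\tilde\pi\big\}>0 .
\]
Thus every change of the quotes within $K$, however small, moves the calibrated model by at least a fixed distance.

No such example exists for $p<4$. In that range we prove continuity in every dimension for bounded uniformly continuous payoffs at several maturities, without assuming that $H$ has second derivatives. For $C_b^3$ payoffs we obtain, locally on the relative interior of $\fP$,
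\[
 \AW(\bP^{\star,\pi},\bP^{\star,\tilde\pi})\leq C|\pi-\tilde\pi|^{\frac1p-\frac14}
\]
(Theorem~\ref{thm:stability}). For $2<p<4$ and $d\geq3$, this exponent is the best possible over our class of costs (Theorem~\ref{thm:exponent}).

\medskip

The number four has the following origin. Comparing the dual potential with its translates gives the optimal covariance $2/p$ spatial derivatives in an averaged sense. More than half a derivative allows two elliptic diffusions to be kept close by a bicausal coupling. Conversely, options on single assets do not constrain the covariance between two assets. The cost alone selects it as a function of the variances, and we arrange for this function to be a Weierstrass function of H\"older exponent $2/p$. The reference model has constant coefficients and the dual potential is smooth before maturity, but the calibrated correlation is rough.

\medskip

The transport problem goes back to Tan and Touzi~\cite{TT}, and its use for calibration to finitely many prices was developed by Guo, Loeper and Wang~\cite{GLW}. The closest result to ours is \cite[Theorem~3.2]{CCLR}, which rests on the PDE analysis of~\cite{HJB}. It allows costs depending on $(t,x)$, but it requires strong convexity and gives no rate. The distance $\AW$ is that of Backhoff-Veraguas, Bartl, Beiglb\"ock and Eder~\cite{BBBE}, who showed that it controls hedging errors. For scalar diffusions, adapted distances are computed by the synchronous coupling under various hypotheses~\cite{BNT,BKR,HR}. Adapted convergence is known to fail for approximations that reveal information only at discrete times; see Jiang and Lim~\cite{JL}. In our example all the models are uniformly elliptic diffusions. Br\"uckerhoff and Juillet~\cite{BJ} found an instability of martingale transport in dimension $d\geq2$ under perturbations of full marginals. It affects the optimal value, which remains continuous here.

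Several ideas in the proofs come from earlier work. The translation argument is the difference-quotient method behind the fractional regularity of Simon~\cite{Simon} for $p$-Laplace equations. The coupling in Section~\ref{sec:stability} is a variant of the reflection couplings with concave test functions of~\cite{LR,PW,EZ}, and its error balance is that of Yamada and Watanabe~\cite{YW} in the quantitative form of~\cite{GR}. The separation of nearby solutions by a rough diffusion coefficient is the mechanism of Barlow's scalar counterexample to pathwise uniqueness~\cite{Barlow}. Here the roughness must be produced by the optimization, and the separation must hold under every bicausal coupling. Our cost is built by a convex extension of jets, in the spirit of Azagra and Mudarra~\cite{AM}.

\medskip

Section~\ref{sec:framework} sets up the problem and its duality gap. Section~\ref{sec:stability} proves stability for $p<4$. Section~\ref{sec:lower} constructs the examples and proves the lower bounds. Appendices~\ref{app:scalar} and~\ref{app:weierstrass} contain two auxiliary results, on a scalar Hamilton--Jacobi--Bellman (HJB) equation and on the Weierstrass function.

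\section{The calibration problem and its duality gap}\label{sec:framework}

\subsection{Notation and probabilistic framework}

Fix $T>0$, $d\geq1$ and $x_0\in\R^d$. The space $\mathcal S^d$ of symmetric matrices carries the Frobenius norm $\|\cdot\|$, and $\R^d\times\mathcal S^d$ carries the product inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

We consider laws on $C([0,T];\R^d)$ under which the canonical process satisfies
\[
 X_t=x_0+\int_0^t\alpha_s\,ds+M_t,\qquad \langle M\rangle_t=\int_0^t\beta_s\,ds,
\]
with $M$ a continuous martingale. The characteristics $\xi_t=(\alpha_t,\beta_t)$ may depend on the past. A coupling $(X,Y)$ of two such laws is \emph{bicausal} if, for every $t$, the $\sigma$-fields $\mathcal F^Y_t$ and $\mathcal F^X_T$ are conditionally independent given $\mathcal F^X_t$, and the same holds with $X$ and $Y$ exchanged. Its cost is
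\[
 \cC=\E\Big[\Tr\langle M^X-M^Y\rangle_T+\Big(\int_0^T|\alpha^X_t-\alpha^Y_t|\,dt\Big)^2\Big],
\]
and $\AW^2$ is the infimum of $\cC$ over bicausal couplings. Under such a coupling, both decompositions remain valid in the joint filtration. Moreover, $\AW$ is a metric. We refer to \cite[Section~3]{BBBE} for these facts, whose proofs do not depend on the dimension. Doob's inequality gives
\begin{equation}\label{eq:doob}
 \E\sup_{t\leq T}|X_t-Y_t|^2\leq8\,\cC .
\end{equation}

\subsection{Calibration problem}

\begin{assumption}[Elliptic cost of power $p$]\label{ass:cost}
Let $p\geq2$. The function $F:\R^d\times\mathcal S^d\to[0,\infty]$ is proper, convex and lower semicontinuous, and it has the following properties.
\begin{enumerate}[label=(C\arabic*)]
\item The set $\dom F$ is bounded, $F$ is bounded on it, and there is $\kappa>0$ such that $\beta\succeq\kappa I_d$ for all $(\alpha,\beta)\in\dom F$.
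\item There is $c_F>0$ such that $F(\frac{\xi+\xi'}2)+c_F|\xi-\xi'|^p\leq\frac12F(\xi)+\frac12F(\xi')$ for all $\xi,\xi'\in\dom F$.
\end{enumerate}
\end{assumption}

Since the domain is bounded, the assumption becomes weaker as $p$ increases.

Let $0=\tau_0<\dots<\tau_P=T$. We are given finitely many bounded uniformly continuous payoffs $G_i$, with maturities $T_i\in\{\tau_1,\dots,\tau_P\}$. A law $\bQ$ is \emph{admissible} if $\mathcal J(\bQ):=\E^\bQ\int_0^TF(\xi_t)\,dt$ is finite. Its price vector is $\pi(\bQ)=(\E^\bQ G_i(X_{T_i}))_i$. We set
\[
 \cV(\pi)=\inf\{\mathcal J(\bQ):\pi(\bQ)=\pi\},\qquad\fP=\{\cV<\infty\}.
\]

The Hamiltonian $H=F^*$ is finite and differentiable, and $\nabla H$ takes values in $\dom F$. The Fenchel defect $\cR(\xi,z)=F(\xi)+H(z)-\langle\xi,z\rangle$ is nonnegative and vanishes at $\xi=\nabla H(z)$. Applying (C2) to $\xi$ and $\nabla H(z)$ gives
\begin{equation}\label{eq:defect}
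 \cR(\xi,z)\geq2c_F|\xi-\nabla H(z)|^p .
\end{equation}
Since $\cR(\nabla H(z),z')+\cR(\nabla H(z'),z)=\langle\nabla H(z)-\nabla H(z'),z-z'\rangle$, the map $\nabla H$ is H\"older continuous with exponent $1/(p-1)$.

\subsection{Dual formulation}

Write $\mathcal D\phi=(\nabla_x\phi,\frac12\nabla_x^2\phi)$. For a multiplier $\lambda$, the HJB cascade is
\begin{equation}\label{eq:cascade}
 \partial_t\phi_j^\lambda+H(\mathcal D\phi_j^\lambda)=0\ \text{ on }[\tau_{j-1},\tau_j)\times\R^d,\qquad
 \phi_j^\lambda(\tau_j,\cdot)=\phi_{j+1}^\lambda(\tau_j,\cdot)+\sum_{i:\,T_i=\tau_j}\lambda_iG_i,
\end{equation}
with $\phi^\lambda_{P+1}=0$. Put $\Phi_0(\lambda)=\phi_1^\lambda(0,x_0)$, and define the feedback $\xi^\lambda=(\alpha^\lambda,\beta^\lambda)=\nabla H(\mathcal D\phi_j^\lambda)$ on each interval.

By (C1), $H$ is a supremum of uniformly elliptic affine operators with bounded constant coefficients. The Evans--Krylov theory (\cite[Section~5]{Kry83}, \cite[Chapter~6]{Kry87}) therefore provides comparison and a unique bounded classical solution of~\eqref{eq:cascade}, continuous up to the maturities. It also gives the following estimate. Let $\lambda$ range over a bounded set, let $\varepsilon>0$, and set $I_j^\varepsilon=[\tau_{j-1},\tau_j-\varepsilon]$. Then $\phi_j^\lambda$ is bounded in a parabolic H\"older space $C^{2+\gamma}(I_j^\varepsilon\times\R^d)$ for some $\gamma\in(0,1)$. If the payoffs belong to $C_b^3$, one may take $\varepsilon=0$. After decreasing $\gamma$, we obtain a constant $L$ such that
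\begin{equation}\label{eq:EK}
 \|\nabla_x^2\phi_j^\lambda(t,x)\|\leq L,\qquad|\xi^\lambda(t,x)-\xi^\lambda(t,y)|\leq L|x-y|^\gamma,\qquad t\in I_j^\varepsilon .
\end{equation}

In particular, the duality results of \cite[Section~2]{CCLR} apply. They state that $\cV=\Phi_0^*$, that an optimal law exists for each $\pi\in\fP$, and that the dual optimizers at $\pi$ form the set $\partial\cV(\pi)$, which is nonempty for $\pi\in\ri\fP$.

Since $H$ does not depend on $x$, each spatial translate of $\phi_j^\lambda$ solves the same equation. For an admissible law $\bQ$, a vector $z\in\R^d$ and $\tau_{j-1}\leq t_1<t_2\leq\tau_j$, It\^o's formula gives
\begin{equation}\label{eq:ito}
 \E^\bQ\!\int_{t_1}^{t_2}\!\cR\big(\xi_t,\mathcal D\phi_j^\lambda(t,X_t+z)\big)dt
 =\E^\bQ\Big[\int_{t_1}^{t_2}\!F(\xi_t)\,dt-\phi_j^\lambda(t_2,X_{t_2}+z)+\phi_j^\lambda(t_1,X_{t_1}+z)\Big].
\end{equation}
The case $t_2=\tau_j$ follows by monotone and dominated convergence. Taking $z=0$ and summing over $j$, as in \cite[Proposition~2.7]{CCLR}, identifies the \emph{duality gap}:
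\begin{equation}\label{eq:gap}
 \cE_\lambda(\bQ):=\mathcal J(\bQ)-\lambda\cdot\pi(\bQ)+\Phi_0(\lambda)
 =\sum_{j=1}^P\E^\bQ\int_{\tau_{j-1}}^{\tau_j}\cR\big(\xi_t,\mathcal D\phi_j^\lambda(t,X_t)\big)\,dt\geq0 .
\end{equation}
It vanishes if and only if $\xi_t=\xi^\lambda(t,X_t)$ holds $dt\otimes\bQ$-almost everywhere.

\section{Stability for powers below four}\label{sec:stability}

\subsection{Continuity and H\"older estimate}

\begin{theorem}[Stability of optimal laws]\label{thm:stability}
Let $d\geq1$, and let Assumption~\ref{ass:cost} hold with $2\leq p<4$. For each $\pi\in\ri\fP$ there is a unique optimal law $\bP^{\star,\pi}$, and $\pi\mapsto\bP^{\star,\pi}$ is $\AW$-continuous on $\ri\fP$. If the payoffs belong to $C_b^3$, then for each compact $K\subset\ri\fP$ there is $C_K$ such that
\[
 \AW(\bP^{\star,\pi},\bP^{\star,\tilde\pi})\leq C_K|\pi-\tilde\pi|^{\frac1p-\frac14},\qquad\pi,\tilde\pi\in K .
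\]
\end{theorem}

We prove this by showing that all laws with a small duality gap are close to one regularized diffusion. For $\rho\in(0,1]$, let $\xi^{\lambda,\rho}=(\alpha^{\lambda,\rho},\beta^{\lambda,\rho})$ be the spatial convolution of $\xi^\lambda$ with a standard mollifier supported in the ball of radius $\rho$. Set $\sigma^{\lambda,\rho}=(\beta^{\lambda,\rho})^{1/2}$. We have $\beta^{\lambda,\rho}\succeq\kappa I_d$, and the square root is Lipschitz on such matrices. Hence $\alpha^{\lambda,\rho}$ and $\sigma^{\lambda,\rho}$ are bounded and Lipschitz in $x$, uniformly in $t$. Let $\bP^{\lambda,\rho}$ be the law of the corresponding diffusion started at $x_0$.

In the next two lemmas, $\lambda$ belongs to a fixed bounded set and $\bQ$ is an admissible law with
\begin{equation}\label{eq:smallgap}
 \cE_\lambda(\bQ)\leq\rho^2 .
\end{equation}
We take $\varepsilon>0$, or $\varepsilon=0$ if the payoffs belong to $C_b^3$. Constants may depend on $\varepsilon$, but not on $\lambda$, $\rho$ or $\bQ$.

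\begin{lemma}[Translation estimate]\label{lem:translation}
The process $\omega_t=\sup_{|y|\leq\rho}|\xi_t-\xi^{\lambda,\rho}(t,X_t+y)|$ satisfies
\[
 \E^\bQ\int_{I_j^\varepsilon}\omega_t^2\,dt\leq C\rho^{4/p}.
\]
\end{lemma}

\begin{proof}
On $I_j^\varepsilon$, add the identities~\eqref{eq:ito} for $z$ and $-z$, and subtract twice the identity for $z=0$. The running costs cancel. By~\eqref{eq:EK}, each of the two remaining second differences is at most $L|z|^2$ in absolute value. The defects are nonnegative, so \eqref{eq:defect} and~\eqref{eq:gap} give
\[
 2c_F\,\E^\bQ\int_{I_j^\varepsilon}|\xi_t-\xi^\lambda(t,X_t+z)|^p\,dt\leq2\cE_\lambda(\bQ)+2L|z|^2 .
\]
By Jensen's inequality, $\omega_t^p\leq C\rho^{-d}\int_{|z|\leq2\rho}|\xi_t-\xi^\lambda(t,X_t+z)|^p\,dz$. Thus $\E^\bQ\int_{I_j^\varepsilon}\omega_t^p\,dt\leq C\rho^2$, and H\"older's inequality concludes.
\end{proof}

\subsection{Proof of stability}

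We first couple $\bQ$ with $\bP^{\lambda,\rho}$. The noises will be equal when the processes are close, and independent in one direction when they are apart. Let $X$ have law $\bQ$, and set $\sigma_t=\beta_t^{1/2}$ and $W=\int\sigma^{-1}dM$. Adjoin an independent scalar Brownian motion $W^0$. Choose a Lipschitz function $\vartheta:[0,\infty)\to[0,\pi/2]$ that equals $0$ on $[0,\rho/2]$ and $\pi/2$ on $[\rho,\infty)$. With
\[
 D=X-Y,\qquad r=|D|,\qquad\nu=\sigma^{-1}D/|\sigma^{-1}D|\quad(\nu=0\text{ if }D=0),
\]
consider the equation
\begin{equation}\label{eq:coupling}
\begin{aligned}
 dY_t&=\alpha^{\lambda,\rho}(t,Y_t)\,dt+\sigma^{\lambda,\rho}(t,Y_t)\,d\widetilde W_t,\qquad Y_0=x_0,\\
 d\widetilde W_t&=dW_t-\nu_t\big[(1-\cos\vartheta(r_t))\,\nu_t\cdot dW_t-\sin\vartheta(r_t)\,dW_t^0\big].
\end{aligned}
\end{equation}
Its random coefficients are bounded and Lipschitz in $Y$, so it has a unique solution. By L\'evy's theorem, $\widetilde W$ is a Brownian motion in the filtration of $(X,W^0)$. Hence $Y$ has law $\bP^{\lambda,\rho}$.

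The path of $Y$ up to time $t$ is a function of $W^0$ and of the path of $X$ up to $t$, and $W^0$ is independent of $X$. The path of $Y$ after $t$ is a function of $Y_t$ and of the later increments of $\widetilde W$, which are independent of the joint past. The coupling is therefore bicausal. Set
\[
 q_t=\frac{d}{dt}\Tr\langle D\rangle_t,\qquad\delta_t=|\xi_t-\xi^{\lambda,\rho}(t,Y_t)| .
\]
These processes are bounded by a constant depending only on $\dom F$, and
\begin{equation}\label{eq:costbound}
 \AW^2(\bQ,\bP^{\lambda,\rho})\leq\max\{1,T\}\,\E\int_0^T(q_t+\delta_t^2)\,dt .
\end{equation}

\begin{lemma}[Estimate on one interval]\label{lem:interval}
There is $r_0\in(0,1]$ such that, for $\rho\leq r_0$,
\[
 \E[r_{\tau_j-\varepsilon}\wedge1]+\E\int_{I_j^\varepsilon}(q_t+\delta_t^2)\,dt
 \leq C\big(\E[r_{\tau_{j-1}}\wedge1]+\rho^{4/p-1}\big).
\]
\end{lemma}

\begin{proof}
We apply It\^o's formula to a function of $r$ that is quadratic near zero and concave elsewhere. When $D\neq0$, split $q=q^\parallel+q^\perp$ into the contributions of the direction $D$ and of its orthogonal complement. The martingale part of $dD$ is
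\[
 \sigma_t(dW_t-d\widetilde W_t)+\big(\sigma_t-\sigma^{\lambda,\rho}(t,Y_t)\big)\,d\widetilde W_t .
\]
The first term is parallel to $D$ and has variance rate $2(1-\cos\vartheta(r))|\sigma\nu|^2$. The second has total variance rate at most $C\delta^2$. Therefore
\begin{equation}\label{eq:qbounds}
 q^\perp\leq C\delta^2,\qquad q\leq C\delta^2\ \text{ if }r\leq\rho/2,\qquad q^\parallel\geq\kappa-C\delta^2\ \text{ if }r\geq\rho .
\end{equation}
Moreover, $\delta\leq\omega$ if $r\leq\rho$, and \eqref{eq:EK} gives $\delta\leq\omega+Lr^\gamma$ on $I_j^\varepsilon$.

Define $\Theta$ by $\Theta(0)=0$ and
\[
 \Theta'(r)=\frac{2r}{\rho}\,e^{-(\rho/2)^\gamma}\quad(r\leq\rho/2),\qquad\Theta'(r)=e^{-r^\gamma}\quad(r\geq\rho/2).
\]
Then $e^{-1}(r\wedge1-\rho)\leq\Theta(r)\leq C(r\wedge1)$, and $\Theta''(r)\leq-\gamma e^{-1}r^{\gamma-1}$ on $(\rho/2,1]$. As a function of $|D|^2$, the quantity $\Theta(|D|)$ is $C^1$ and piecewise $C^2$, so It\^o's formula applies. Its drift $\mathcal G$ is at most $\delta+q/\rho$ if $r\leq\rho/2$. If $r>\rho/2$, then
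\[
 \mathcal G\leq\delta+\tfrac12\Theta''(r)\,q^\parallel+\frac{q^\perp}{2r}.
\]
We claim that
\begin{equation}\label{eq:lyapunov}
 \mathcal G+c(q+\delta^2)\leq C\big(\rho+\omega^2/\rho+\Theta(r)\big).
\end{equation}
For $r\leq\rho/2$, this follows from~\eqref{eq:qbounds} and $\delta\leq\omega\leq\rho+\omega^2/\rho$. For $\rho/2<r\leq\rho$, the same bounds control $\delta$ and $q^\perp$, and the negative term $\frac12\Theta''q^\parallel$ absorbs $cq^\parallel$. For $\rho<r\leq1$, we obtain from~\eqref{eq:qbounds}
\[
 \mathcal G\leq C+C\delta^2/r-cr^{\gamma-1}\leq C\omega^2/\rho+\big(C+Cr^{2\gamma-1}-cr^{\gamma-1}\big).
\]
Choose $r_0$ so that the last bracket is at most $-1$ for $r\leq r_0$. Since $q+\delta^2$ is bounded, \eqref{eq:lyapunov} holds for $\rho<r\leq r_0$. For $r>r_0$, its left side is bounded above, while $\Theta(r)\geq r_0/(2e)$. This proves the claim.

Take expectations in~\eqref{eq:lyapunov}, and apply Lemma~\ref{lem:translation} and Gr\"onwall's inequality. The result follows because $\rho\leq\rho^{4/p-1}$.
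\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $\Omega(\rho)$ be the supremum of $\AW(\bQ,\bP^{\lambda,\rho})$ over $\lambda$ in a bounded set and over admissible laws satisfying~\eqref{eq:smallgap}. For $C_b^3$ payoffs, we apply Lemma~\ref{lem:interval} with $\varepsilon=0$ on successive intervals. With~\eqref{eq:costbound}, this gives $\Omega(\rho)\leq C\rho^{2/p-1/2}$ for small $\rho$.

For general payoffs we show that $\Omega(\rho)\to0$. Take any sequence of the couplings~\eqref{eq:coupling} with $\rho\to0$, and suppose that $\E[r_{\tau_{j-1}}\wedge1]\to0$. This holds for $j=1$. Apply Lemma~\ref{lem:interval} on $I_j^\varepsilon$, and use the boundedness of $q$ and $\delta$ on $[\tau_j-\varepsilon,\tau_j]$. Since $p<4$, we get
\[
 \limsup\Big(\E[r_{\tau_j}\wedge1]+\E\int_{\tau_{j-1}}^{\tau_j}(q_t+\delta_t^2)\,dt\Big)\leq C'\sqrt\varepsilon,
\]
with $C'$ independent of $\varepsilon$. The upper limit is therefore zero. Induction on $j$ and~\eqref{eq:costbound} give $\Omega(\rho)\to0$.

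Now let $K\subset\ri\fP$ be compact. The convex function $\cV$ is Lipschitz on $K$, and its subgradients of minimal norm are bounded there. Let $\lambda$ be this subgradient at $\pi\in K$. If $\bQ$ and $\tilde\bQ$ are optimal at $\pi$ and $\tilde\pi\in K$, then
\[
 \cE_\lambda(\bQ)=0,\qquad\cE_\lambda(\tilde\bQ)=\cV(\tilde\pi)-\cV(\pi)-\lambda\cdot(\tilde\pi-\pi)\leq C|\pi-\tilde\pi| .
\]
By the triangle inequality, $\AW(\bQ,\tilde\bQ)\leq2\Omega(\rho)$ for every $\rho\in(0,1]$ with $\rho^2\geq C|\pi-\tilde\pi|$. This proves uniqueness, continuity, and the H\"older bound for nearby prices. For the remaining pairs, the bound holds because $\AW$ is bounded on admissible laws.
\end{proof}

\section{Instability and optimality of the exponent}\label{sec:lower}

\subsection{Lower bounds for the calibration map}

In this section, $X^1,\dots,X^d$ are log-prices. Our costs impose $\alpha_i=-\beta_{ii}/2$, so that each $e^{X^i}$ is a martingale. They vanish only at $\beta=I_d$, so the reference model consists of independent Black--Scholes assets. There are $d$ options, all of maturity $T$, with payoffs
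\begin{equation}\label{eq:payoffs}
 G_i(x)=\psi_i(x_i),\qquad\psi_i\text{ bounded and Lipschitz, with distinct limits at }\pm\infty .
\end{equation}
Puts $\psi_i(x)=(K_i-e^x)^+$ with $K_i>0$ are of this form. Let $\bar\pi$ denote the price vector of the reference model.

\begin{theorem}[Uniform separation of optimal laws]\label{thm:separation}
Suppose that $d\geq2$ and $p>4$, or that $d\geq3$ and $p=4$. There is a cost satisfying Assumption~\ref{ass:cost} such that, for all payoffs~\eqref{eq:payoffs}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The set $\inter\fP$ is nonempty. On it, the optimal law and the optimal multiplier are unique. The multiplier is locally Lipschitz in $\pi$, the law $\bP^{\star,\pi}$ is narrowly continuous, and the law of each coordinate $X^i$ is $\AW$-continuous.
\item For every compact subset $K$ of $\{\pi\in\inter\fP:\pi_i\neq\bar\pi_i\text{ for all }i\}$, there is $c_K>0$ such that
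\[
 \AW(\bP^{\star,\pi},\bP^{\star,\tilde\pi})\geq c_K\qquad\text{for all }\pi\in K\text{ and }\tilde\pi\in\inter\fP\setminus\{\pi\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality of the H\"older exponent]\label{thm:exponent}
Let $d\geq3$, $2<p<4$ and $\chi>\frac1p-\frac14$, and take $\psi_i=\tanh$. There are a cost satisfying Assumption~\ref{ass:cost} and a point $\pi^0\in\inter\fP$ such that
\[
 \limsup_{\pi\to\pi^0}\frac{\AW(\bP^{\star,\pi},\bP^{\star,\pi^0})}{|\pi-\pi^0|^\chi}=\infty .
\]
\end{theorem}

The proofs occupy the rest of the section. We construct the costs, identify their optimal laws, and then establish two estimates that hold under every bicausal coupling of these laws.

\subsection{Construction of the running cost}

Let $p>2$, $\theta=2/p$ and $\bI=(-\frac12,\frac12)$. Define
\begin{equation}\label{eq:fg}
 g(u)=\sum_{m\geq0}2^{-m\theta}\sin(2^mu),\qquad f(u)=\int_0^u\operatorname{artanh}(2v)\,dv .
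\end{equation}
The function $g$ is bounded and $\theta$-H\"older on $\R$. The function $f$ is nonnegative and continuous on $\bar\bI$, with $f''\geq2$ on $\bI$. We use two variants of one construction.
\begin{itemize}
\item \emph{Model A}, for Theorem~\ref{thm:separation}. Set $n=d$, $f_i=f$ for all $i$, and $\Gamma(u)=\sum_{i\leq n}g(u_i)$.
\item \emph{Model B}, for Theorem~\ref{thm:exponent}. Fix an even integer $k\geq4$, and let $k'=k/(k-1)$. Set $n=d-1$, $f_i=f$ for $i\leq n$, and
\[
 f_d(u)=f(u)+|u|^{k'}/k',\qquad\Gamma(u)=\sum_{i\leq n}g(u_i)+|u_d|^{k'/p}.
\]
\end{itemize}
Let $J_d$ be the $d\times d$ matrix with zeros on the diagonal and ones elsewhere. Choose $\eta>0$ with $\eta\sup_{\bI^d}|\Gamma|\leq1/(4d)$, and put
\begin{equation}\label{eq:B}
 B(u)=I_d+\Diag(u)+\eta\,\Gamma(u)J_d,\qquad u\in\bI^d .
\end{equation}
These matrices belong to the compact convex set
\[
 \mathcal K=\big\{\beta\in\mathcal S^d:\ |\beta_{ii}-1|\leq\tfrac12,\ |\beta_{ij}|\leq\tfrac1{4d}\text{ for }i\neq j\big\},
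\]
on which $\beta\succeq\frac14I_d$. The next lemma makes $B(u)$ the cheapest covariance matrix with variances $1+u_i$.

\begin{lemma}[A cost with prescribed covariances]\label{lem:cost}
There is a cost $F$ satisfying Assumption~\ref{ass:cost}, with domain $\{\beta\in\mathcal K,\ \alpha_i=-\beta_{ii}/2\}$, such that on this domain
\begin{equation}\label{eq:touch}
 F(\alpha,\beta)\geq\sum_{i=1}^df_i(\beta_{ii}-1),\qquad\text{with equality if }\beta=B(u),\ u\in\bI^d .
\end{equation}
\end{lemma}

\begin{proof}
Let $b_i(u,v)=f_i(u)-f_i(v)-f_i'(v)(u-v)$ for $u,v\in\bI$. We first find $c_0>0$ such that
\begin{equation}\label{eq:bregman}
 c_0\|B(u)-B(v)\|^p\leq\sum_ib_i(u_i,v_i),\qquad u,v\in\bI^d .
\end{equation}
For scalars $u,v\in\bI$, we have $b_i(u,v)\geq|u-v|^2$ and $|u-v|^p+|g(u)-g(v)|^p\leq C|u-v|^2$. This settles Model~A. In Model~B, put $s=\max\{|u|,|v|\}$. Since $1<k'<2$, for $s>0$ we also have
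\[
 \frac{2\,b_d(u,v)}{k'-1}\geq s^{k'-2}|u-v|^2\geq\big(|u|^{k'/2}-|v|^{k'/2}\big)^2\geq\big||u|^{k'/p}-|v|^{k'/p}\big|^p .
\]
The second inequality uses $1-t^{k'/2}\leq1-t$ on $[0,1]$, and the third uses the subadditivity of $t\mapsto t^{2/p}$. This proves~\eqref{eq:bregman}.

On the stated domain, define
\[
 F(\alpha,\beta)=\sup_{v\in\bI^d}\Big\{\sum_i\big[f_i(v_i)+f_i'(v_i)(\beta_{ii}-1-v_i)\big]+c_0\|\beta-B(v)\|^p\Big\}.
\]
Each $f_i$ is the supremum of its tangent lines, so $0\leq F-\sum_if_i(\beta_{ii}-1)\leq C$. The equality in~\eqref{eq:touch} follows from~\eqref{eq:bregman}. Thus $F$ is nonnegative, convex and lower semicontinuous, and (C1) holds. By Clarkson's inequality
\[
 \Big\|\frac{\beta+\beta'}2\Big\|^p+\Big\|\frac{\beta-\beta'}2\Big\|^p\leq\frac{\|\beta\|^p+\|\beta'\|^p}2,
\]
and since $\alpha$ is a linear function of $\beta$, all functions in the supremum satisfy (C2) with the same constant. Hence so does $F$.
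\end{proof}

\subsection{Identification of the optimal laws}

Set $h_i(w)=\sup_{u\in\bar\bI}\{(1+u)w-f_i(u)\}$. For $i\leq n$ we have $h_i'(w)=1+\frac12\tanh w$. In Model~B,
\begin{equation}\label{eq:y}
 h_d'(w)=1+y(w)^{k-1},\qquad\text{where}\quad y(w)+\operatorname{artanh}\big(2y(w)^{k-1}\big)=w .
\end{equation}
The function $y$ is real analytic, and $y(w)\sim w$ as $w\to0$. In all cases, $h_i$ is real analytic, $h_i(0)=0$, $h_i'(0)=1$, and $h_i'$ is strictly increasing with values in $(\frac12,\frac32)$.

For $\ell\in\R$, let $\varphi_i^\ell$ be the bounded solution of the scalar problem
\begin{equation}\label{eq:scalar}
 \partial_t\varphi_i^\ell+h_i(w_i^\ell)=0,\qquad w_i^\ell:=\tfrac12\big(\partial_x^2\varphi_i^\ell-\partial_x\varphi_i^\ell\big),\qquad\varphi_i^\ell(T,\cdot)=\ell\psi_i .
\end{equation}
Put $u_i^\ell=h_i'(w_i^\ell)-1$ and $u^\lambda(t,x)=(u_i^{\lambda_i}(t,x_i))_{i\leq d}$. The properties of these functions are collected in Lemma~\ref{lem:scalar}.

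\begin{prop}[Optimal laws in the examples]\label{prop:laws}
In both models, $\beta^\lambda=B(u^\lambda)$ and $\alpha_i^\lambda=-\beta^\lambda_{ii}/2$. The martingale problem with these coefficients has a unique solution $\bP^\lambda$ from $x_0$, which is narrowly continuous in $\lambda$. It is the unique optimal law for its price vector, and $\lambda\mapsto\pi(\bP^\lambda)$ is a homeomorphism from $\R^d$ onto $\inter\fP$. The $i$th price depends only on $\lambda_i$, and it equals $\bar\pi_i$ if and only if $\lambda_i=0$.
\end{prop}

\begin{proof}
Let $b$ be diagonal, and set $w_i=b_{ii}-a_i/2$. By~\eqref{eq:touch}, $H(a,b)=\sum_ih_i(w_i)$, and the supremum is attained at $\beta=B((h_i'(w_i)-1)_i)$. Thus $\phi^\lambda(t,x)=\sum_i\varphi_i^{\lambda_i}(t,x_i)$ solves~\eqref{eq:cascade}, and the feedback is as stated.

The coefficients are bounded and uniformly elliptic. By Lemma~\ref{lem:scalar}(a), on each strip $[0,T']\times\R^d$ with $T'<T$ they are H\"older continuous, and they depend continuously on $\lambda$ in the uniform norm. Well-posedness and narrow continuity on $[0,T']$ follow from \cite[Theorems~7.2.1 and~11.1.4]{SV}. They extend to $[0,T]$ because the coefficients are bounded. By \cite[Theorem~1.2]{MPZ}, the process has a transition density $\mathsf p^\lambda$ satisfying
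\begin{equation}\label{eq:gauss}
 \mathsf p^\lambda(t,x;s,z)\geq c\,(s-t)^{-d/2}e^{-C|z-x|^2/(s-t)},\qquad0\leq t<s\leq T',
\end{equation}
with constants locally uniform in $\lambda$.

By~\eqref{eq:gap}, $\bP^\lambda$ is the only admissible law with $\cE_\lambda=0$. Among laws with a given price vector, $\cE_\lambda$ and $\mathcal J$ differ by a constant. Hence $\bP^\lambda$ is the unique optimizer for its prices.

If $\pi(\bP^\lambda)=\pi(\bP^{\tilde\lambda})$, the two laws therefore coincide. Then $u^\lambda=u^{\tilde\lambda}$ by~\eqref{eq:gauss}, and $\lambda=\tilde\lambda$ by Lemma~\ref{lem:scalar}(b). Under $\bP^\lambda$, the coordinate $X^i$ is an autonomous diffusion with variance $1+u_i^{\lambda_i}(t,X_t^i)$, and $u_i^0=0$. So the $i$th price is a continuous injective function of $\lambda_i$ that equals $\bar\pi_i$ at zero. The price map is consequently a homeomorphism onto an open box contained in $\fP$. Finally, at any $\pi\in\inter\fP$ there are an optimal law and an optimal multiplier $\lambda$. Their gap is zero, so $\pi=\pi(\bP^\lambda)$.
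\end{proof}

\subsection{Estimates for bicausal couplings}

Fix $\lambda^0$ with $\lambda_i^0\neq0$ for $i\leq n$. By Lemma~\ref{lem:scalar}(b), there is $\bar x\in\R^d$ such that $\partial_xu_i^{\lambda_i^0}(T/2,\bar x_i)\neq0$ for $i\leq n$. In Model~B we also require $\bar w_d(T/2,\bar x_d)\neq0$, with $\bar w_d$ as in Lemma~\ref{lem:scalar}(c). Choose $s_0\in(0,T/4)$ and a compact neighbourhood $K_0$ of $\lambda^0$ such that these functions keep their signs and stay away from zero for
\[
 |t-T/2|\leq s_0,\qquad|x_i-\bar x_i|\leq s_0,\qquad\lambda\in K_0 .
\]
For $j\geq0$, let $Q_j\subset\R^{1+2d}$ be the open cube with centre $(T/2,\bar x,\bar x)$ and half-side $(1-2^{-j-1})s_0$.

Let $\lambda,\tilde\lambda\in K_0$, and let $(X,Y)$ be any bicausal coupling of $\bP^\lambda$ and $\bP^{\tilde\lambda}$, with cost $\cC$. From now on, constants may depend on $j$, but not on $\lambda$, $\tilde\lambda$ or the coupling. We compare the variances of the first $n$ assets. For $t\leq3T/4$, set
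\[
 U_t=\big(u_i^{\lambda_i}(t,X_t^i)\big)_{i\leq n},\qquad V_t=\big(u_i^{\tilde\lambda_i}(t,Y_t^i)\big)_{i\leq n},\qquad\Delta=U-V .
\]
These are It\^o processes with bounded characteristics. Let $\mu$ and $\Sigma$ be the drift and covariance of $\Delta$. In this section we write
\[
 q=\Tr\Sigma,\qquad q^\perp=\Tr(\Pi^\perp\Sigma),\qquad\Pi^\perp=I_n-\frac{\Delta\Delta^\top}{|\Delta|^2}\quad(\Delta\neq0).
\]
For a nonnegative process $Z$, put
\[
 \cI_j[Z]=\E\int_0^T\one_{Q_j}(t,X_t,Y_t)\,Z_t\,dt,\qquad\text{and set}\quad m_j=\cI_j\big[\,|\Delta|+|\mu|+\sqrt q\,\big].
\]
The sequence $(m_j)$ is nondecreasing and bounded.

The martingale part of $dU^i$ is $\partial_xu_i^{\lambda_i}(t,X_t^i)\,dM_t^{X,i}$, and its drift is $[\partial_tu+\frac12(1+u)(\partial_x^2u-\partial_xu)](t,X_t^i)$ with $u=u_i^{\lambda_i}$. Hence \eqref{eq:doob} and Lemma~\ref{lem:scalar}(a) give
\begin{equation}\label{eq:upper}
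 \cI_j\big[\,|\Delta|^2+|\mu|^2+q\,\big]\leq C(\cC+\varpi^2),\qquad
 \varpi:=\max_{i\leq n}\big\|u_i^{\lambda_i}-u_i^{\tilde\lambda_i}\big\|_{C_b^{1,2}([0,3T/4]\times\R)} .
\end{equation}
By~\eqref{eq:gauss}, the event $|X_t-\bar x|<s_0/4$ has probability at least $c$ for $|t-T/2|\leq s_0$. By~\eqref{eq:doob}, the event $|X_t-Y_t|\geq s_0/4$ has probability at most $C\cC$. Therefore
\begin{equation}\label{eq:mass}
 \cI_0[1]\geq c-C\cC .
\end{equation}

Next, let $a_t$ and $\tilde a_t$ be the covariances of $U$ and $V$. With $\Gamma_0(v)=\sum_{i\leq n}g(v_i)$, formula~\eqref{eq:B} gives
\begin{equation}\label{eq:structure}
 a_t=A_0(t,X_t)+\Gamma_0(U_t)A_1(t,X_t),\qquad A_1=\eta\Lambda J_n\Lambda,\qquad\Lambda=\Diag\big(\partial_xu_i^{\lambda_i}\big)_{i\leq n}.
\end{equation}
The same formula holds for $\tilde a_t$ in terms of $(Y_t,V_t)$, with matrices $\tilde A_0,\tilde A_1$. All four matrix functions are bounded and Lipschitz in $(t,x)$. In Model~B this uses $|u_d|^{k'/p}=|y(w_d)|^{k/p}$ and $k>p$. Since $J_n$ has eigenvalues $n-1$ and $-1$, the inverse of $A_1$ is bounded on the cubes.

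For a unit vector $\nu$, the number $\nu^\top(a-\tilde a)\nu$ is the covariation rate of $\nu\cdot\Delta$ and $\nu\cdot(U+V)$. The Kunita--Watanabe inequality yields
\begin{equation}\label{eq:KW}
 |\nu^\top(a-\tilde a)\nu|\leq C\sqrt{\nu^\top\Sigma\nu},\qquad\text{and hence}\qquad\|\Pi(a-\tilde a)\Pi\|\leq C\sqrt{\Tr(\Pi\Sigma)}
\end{equation}
for every orthogonal projection $\Pi$. By continuity in $\nu$, the exceptional null set is independent of $\nu$ and $\Pi$.

The first estimate bounds the quadratic variation that $\Delta$ can accumulate near zero.

\begin{lemma}[Quadratic variation near zero]\label{lem:localtime}
For every $r>0$,
\[
 \cI_j\big[q\,\one_{\{|\Delta|\leq2r\}}\big]\leq Cr\,m_{j+1},\qquad
 \cI_j\Big[\frac{q^\perp}{|\Delta|}\one_{\{\Delta\neq0\}}\Big]\leq Cm_{j+1}.
\]
\end{lemma}

\begin{proof}
Let $N_r(z)=(r^2+|z|^2)^{1/2}-r$, so that $0\leq N_r(z)\leq|z|$ and $|\nabla N_r|\leq1$. Take a nonnegative $\zeta\in C_c^\infty(Q_{j+1})$ equal to $1$ on $Q_j$. Apply It\^o's formula to $\zeta(t,X_t,Y_t)N_r(\Delta_t)$, which vanishes at times $0$ and $3T/4$. Apart from $\frac12\zeta\Tr(\nabla^2N_r\,\Sigma)$, the drift terms are bounded by $C\one_{Q_{j+1}}(|\Delta|+|\mu|+\sqrt q)$. Computing $\nabla^2N_r$, we obtain
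\[
 \cI_j\Big[\frac{r^2q+|\Delta|^2q^\perp}{(r^2+|\Delta|^2)^{3/2}}\Big]\leq Cm_{j+1}.
\]
This contains the first bound. The second follows from Fatou's lemma as $r\to0$.
\end{proof}

The second estimate says that $\Delta$ accumulates quadratic variation at an average rate of at least $c|\Delta|^{2\theta}$. When $n\geq3$, this is true even of the variation orthogonal to $\Delta$.

\begin{lemma}[Forced quadratic variation]\label{lem:forced}
Let $q^\ast=q$, or let $n\geq3$ and $q^\ast=q^\perp$. There is $r_j>0$ such that, for $0<r\leq r_j$,
\[
 r^{2\theta}\,\cI_j\big[\one_{\{r/2<|\Delta|\leq r\}}\big]\leq C\,\cI_{j+1}\big[(q^\ast+r^\theta q)\one_{\{r/4\leq|\Delta|\leq2r\}}\big].
\]
\end{lemma}

\begin{proof}
We work in a time window of length $r^2$. If $\Delta$ hardly moves in this window, then $U$ explores the oscillations of $\Gamma_0(\cdot)-\Gamma_0(\cdot-\Delta)$, and \eqref{eq:KW} converts them into quadratic variation.

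\medskip\noindent\emph{Localization.}
Fix $t$, and let $\E_t$ and $\bP_t$ denote conditioning on $\mathcal F_t^X\vee\mathcal F_t^Y$. We work on the event
\[
 E_t=\{(t,X_t,Y_t)\in Q_j,\ r/2<|\Delta_t|\leq r\}.
\]
Let $S$ be the first time $s\geq t$ at which $s=t+r^2$, or $|\Delta_s-\Delta_t|=r/4$, or $(s,X_s,Y_s)\notin Q_{j+1}$. Write $\av(Z)=r^{-2}\E_t\int_t^SZ_s\,ds$. We shall prove that, for small $r$,
\begin{equation}\label{eq:window}
 \av(q^\ast)+r^\theta\av(q)\geq cr^{2\theta}\qquad\text{on }E_t .
\end{equation}
On $[t,S)$ we have $r/4\leq|\Delta|\leq2r$. Taking expectations in~\eqref{eq:window} and integrating over $t$ then gives the lemma, by Fubini's theorem.

Let $c_1\in(0,1)$ be a constant to be chosen. We may assume that $\av(q)\leq c_1r^\theta$, since otherwise \eqref{eq:window} holds. Take $r$ so small that $r^2\leq c_1r^\theta$. Doob's and Chebyshev's inequalities give
\begin{equation}\label{eq:frozen}
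 \E_t\sup_{t\leq s\leq S}|\Delta_s-\Delta_t|^2\leq Cc_1r^{2+\theta},\qquad\bP_t(S<t+r^2)\leq Cr^\theta .
\end{equation}
Here and in the next two steps, constants do not depend on $c_1$.

\medskip\noindent\emph{Freezing the coefficients.}
Let $\Pi_s=I_n$ if $q^\ast=q$, and $\Pi_s=\Pi_s^\perp$ if $q^\ast=q^\perp$. For $v\in\R^n$, define
\[
 \cN(v)=\Pi_t\big[A_0(t,X_t)-\tilde A_0(t,Y_t)+\Gamma_0(v)A_1(t,X_t)-\Gamma_0(v-\Delta_t)\tilde A_1(t,Y_t)\big]\Pi_t .
\]
For $s\in[t,S]$ we have $\|\Pi_s-\Pi_t\|\leq C|\Delta_s-\Delta_t|/r$. Using~\eqref{eq:structure}, and \eqref{eq:KW} with $\Pi=\Pi_s$ and with $\Pi=I_n$, we obtain
\[
 \|\cN(U_s)\|\leq C\Big(\sqrt{q_s^\ast}+\frac{|\Delta_s-\Delta_t|}r\sqrt{q_s}+|\Delta_s-\Delta_t|^\theta+r^2+|X_s-X_t|+|Y_s-Y_t|\Big).
\]
By~\eqref{eq:frozen} and H\"older's inequality,
\begin{equation}\label{eq:Nupper}
 \av\big(\|\cN(U)\|\big)\leq C\big(\av(q^\ast)^{1/2}+c_1r^\theta+r^{\theta+\theta^2/2}+r\big).
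\end{equation}

\medskip\noindent\emph{Oscillation.}
We have $\|\Pi_tA_1(t,X_t)\Pi_t\|\geq c$. This is clear if $\Pi_t=I_n$. Otherwise $n\geq3$ and $\Pi_t$ projects onto a hyperplane. A symmetric matrix whose quadratic form vanishes on a hyperplane has rank at most two, whereas $A_1$ is invertible. The bound then follows by compactness. We can therefore choose a unit vector $\nu$ in the range of $\Pi_t$ with $|\nu^\top A_1(t,X_t)\nu|\geq c$.

Choose $i$ with $|\Delta_t^i|\geq r/(2\sqrt n)$, and let $e_i$ be the $i$th basis vector. For $h\in\R$,
\[
 \nu^\top\cN(U_t+he_i)\nu=\nu^\top A_1(t,X_t)\nu\,\big[g(U_t^i+h)-b\,g(U_t^i+h-\Delta_t^i)-b'\big],
\]
where $b$ and $b'$ do not depend on $h$, and $|b|\leq C$. Lemma~\ref{lem:weierstrass} provides $h$ with $|h|\leq Cr$ and $\|\cN(U_t+he_i)\|\geq2c_2r^\theta$.

Since $\partial_xu_i^{\lambda_i}$ stays away from zero, for small $r$ there is $x_\ast$ with $|x_\ast-X_t|\leq Cr$ at which the first $n$ components of $u^\lambda(t,\cdot)$ equal $U_t+he_i$. The function $u^\lambda$ is Lipschitz and $\cN$ is $\theta$-H\"older. Hence there is $c_3>0$ such that, for small $r$,
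\[
 \|\cN(U_s)\|\geq c_2r^\theta\qquad\text{whenever }|X_s-x_\ast|\leq c_3r\text{ and }t\leq s\leq t+r^2 .
\]
By bicausality, the law of $X_s$ under $\bP_t$ has density $\mathsf p^\lambda(t,X_t;s,\cdot)$. By~\eqref{eq:gauss}, $\bP_t(|X_s-x_\ast|\leq c_3r)\geq c_4>0$ for $t+r^2/2\leq s\leq t+r^2$. Together with~\eqref{eq:frozen}, this gives
\[
 \av\big(\|\cN(U)\|\big)\geq\tfrac12c_2r^\theta(c_4-Cr^\theta).
\]
Compare this with~\eqref{eq:Nupper}. Choosing first $c_1$ and then $r_j$ small enough, we obtain $\av(q^\ast)\geq cr^{2\theta}$. This proves~\eqref{eq:window}.
\end{proof}

We may take each $r_j$ dyadic, that is, an integer power of two. Combining the two lemmas with $q^\ast=q$ gives
\begin{equation}\label{eq:shell}
 \cI_j\big[\one_{\{r/2<|\Delta|\leq r\}}\big]\leq Cr^{1-2\theta}m_{j+2},\qquad0<r\leq r_j .
\end{equation}

\subsection{Proof of uniform separation}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
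We use Model~A. Proposition~\ref{prop:laws} gives the nonempty interior, both uniqueness statements, and narrow continuity. It also shows that $\lambda_i$ and the law of $X^i$ solve the scalar calibration problem with payoff $\psi_i$ and Hamiltonian $h_i(b-a/2)$. This scalar problem satisfies the stability hypotheses of~\cite{CCLR}. Indeed, $f$ is bounded, and $h_i''=\frac12\cosh^{-2}$ is positive, bounded and Lipschitz. For non-degeneracy, a bounded first variation $v$ with $\partial_x^2v-\partial_xv\equiv0$ would be constant in $x$, whereas $\psi_i$ is not constant. The remaining assertions of~(i) thus follow from \cite[Proposition~3.6 and Theorem~3.2]{CCLR}.

For (ii), we show that $\Delta$ spends no time at zero, and that the time it spends elsewhere is at most $Cm_2$. Let $\lambda\neq\tilde\lambda$ belong to $K_0$.

\medskip\noindent\emph{Time spent at zero.}
Choose $i$ with $\lambda_i\neq\tilde\lambda_i$, and write $u=u_i^{\lambda_i}$ and $\tilde u=u_i^{\tilde\lambda_i}$. By the occupation times formula, $\Sigma_{ii}=0$ almost everywhere on $\{\Delta^i=0\}$. On this set, \eqref{eq:KW} gives $a_{ii}=\tilde a_{ii}$, that is,
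\[
 (1+U_t^i)\,|\partial_xu(t,X_t^i)|^2=(1+V_t^i)\,|\partial_x\tilde u(t,Y_t^i)|^2 .
\]
Inside $Q_0$ the two derivatives have the same sign, so they are equal.

Fix $t$, and restrict $u(t,\cdot)$ and $\tilde u(t,\cdot)$ to $(\bar x_i-s_0,\bar x_i+s_0)$. The map $\Psi_t=\tilde u(t,\cdot)^{-1}\circ u(t,\cdot)$ is real analytic on the open interval where it is defined. We have shown that $\Psi_t(X_t^i)=Y_t^i$ and $\Psi_t'(X_t^i)=1$ almost everywhere on $\{\Delta^i=0\}$ inside $Q_0$. If $\Psi_t'$ were identically one on a nonempty interval, then by analyticity $u(t,\cdot)$ would be a translate of $\tilde u(t,\cdot)$ on all of $\R$. Lemma~\ref{lem:scalar}(b) excludes this. The set $\{\Psi_t'=1\}$ is therefore countable. Since $X_t$ has a density, $\cI_0[\one_{\{\Delta=0\}}]=0$.

\medskip\noindent\emph{Time spent away from zero.}
If $p>4$, then $2\theta<1$. Summing~\eqref{eq:shell} over dyadic $r\leq r_0$ gives
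\begin{equation}\label{eq:small}
 \cI_0\big[\one_{\{0<|\Delta|\leq r_0\}}\big]\leq Cm_2 .
\end{equation}
If $p=4$ and $d\geq3$, then $2\theta=1$, and we use $q^\ast=q^\perp$ in Lemma~\ref{lem:forced}. With the first bound of Lemma~\ref{lem:localtime}, it gives
\[
 \cI_0\big[\one_{\{r/2<|\Delta|\leq r\}}\big]\leq C\,\cI_1\Big[\frac{q^\perp}{|\Delta|}\one_{\{r/4\leq|\Delta|\leq2r\}}\Big]+Cr^{1/2}m_2 .
\]
For dyadic $r$, the sets on the right have bounded overlap. The second bound of Lemma~\ref{lem:localtime} therefore yields~\eqref{eq:small} again. In both cases, $\cI_0[\one_{\{|\Delta|>r_0\}}]\leq m_0/r_0$.

\medskip\noindent\emph{Conclusion.}
Adding these estimates and using \eqref{eq:upper} and~\eqref{eq:mass}, we find
\begin{equation}\label{eq:final}
 c-C\cC\leq\cI_0[1]\leq Cm_2\leq C(\cC+\varpi^2)^{1/2}
\end{equation}
for all distinct $\lambda,\tilde\lambda\in K_0$ and every bicausal coupling.

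If (ii) were false, there would be a sequence of pairs $\pi\neq\tilde\pi$ with $\pi\in K$, and couplings of their optimal laws with $\cC\to0$. The payoffs are Lipschitz, so $|\pi-\tilde\pi|\to0$ by~\eqref{eq:doob}. Along a subsequence, both price vectors converge to one point of $K$. By Proposition~\ref{prop:laws}, both multipliers converge to a vector $\lambda^0$ with no zero component. Then $\varpi\to0$ by Lemma~\ref{lem:scalar}(a), which contradicts~\eqref{eq:final}.
\end{proof}

\subsection{Proof of optimality of the exponent}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
We use Model~B, where now $\frac12<\theta<1$. Choose the even integer $k\geq4$ so large that
\begin{equation}\label{eq:k}
 (k-1)\chi>k\Big(\frac1p-\frac14\Big)+\frac14 .
\end{equation}
Take $\tilde\lambda=\lambda^0=(1,\dots,1,0)$ and $\lambda=(1,\dots,1,\ell)$ with $\ell\downarrow0$. Let $\pi^0$ and $\pi^\ell$ be the corresponding price vectors. We show that the last multiplier moves the prices very little, but shifts the covariance of the first two assets by a much larger amount.

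\medskip\noindent\emph{Change of the prices.}
Only the last price changes. By~\eqref{eq:y} and Lemma~\ref{lem:scalar}(c), $|u_d^\ell|\leq C\ell^{k-1}$. It\^o's formula for $\bar\varphi_d(t,X_t^d)$ gives
\begin{equation}\label{eq:price}
 0<|\pi^\ell-\pi^0|=\Big|\E^{\bP^\lambda}\int_0^T(u_d^\ell\,\bar w_d)(t,X_t^d)\,dt\Big|\leq C\ell^{k-1}.
\end{equation}

\medskip\noindent\emph{Change of the covariance.}
For $i\leq n$, the processes $U^i$ and $V^i$ are built from the same function, whose derivative stays away from zero on the cubes. There we have $|X^i-Y^i|\leq C|\Delta|$ for $i\leq n$, and hence $|\mu|\leq C|\Delta|$. Also $\varpi=0$. By Lemma~\ref{lem:scalar}(c) and the choice of $\bar x_d$, we have $|y(w_d^\ell)|\geq c\ell$ on the cubes for small $\ell$, whereas $u_d^0=0$. Thus
\[
 |a_{12}-\tilde a_{12}|\geq c\,\ell^{k/p}-C|\Delta|^\theta .
\]
Let $\rho$ be the largest dyadic number not exceeding $c_5\ell^{k/2}$, where $c_5$ is a small constant. By~\eqref{eq:KW}, $q\geq c\rho^{2\theta}$ on the cubes whenever $|\Delta|\leq\rho$.

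Put $Z_\rho=\one_{\{|\Delta|\leq\rho\}}$, and $Z_r=\one_{\{r/2<|\Delta|\leq r\}}$ for dyadic $r>\rho$. The lower bound on $q$, Lemma~\ref{lem:localtime} and~\eqref{eq:shell} give
\begin{equation}\label{eq:shells}
 \cI_j[Z_r]\leq Cr^{1-2\theta}m_{j+2},\qquad\cI_j[qZ_r]\leq Cr\,m_{j+2},\qquad\rho\leq r\leq r_j .
\end{equation}
Sum the first bound for $j=0$, and add $\cI_0[\one_{\{|\Delta|>r_0\}}]\leq m_0/r_0$. Since $2\theta>1$, \eqref{eq:mass} yields
\begin{equation}\label{eq:first}
 c-C\cC\leq C\rho^{1-2\theta}m_2 .
\end{equation}

\medskip\noindent\emph{Comparison of $m_2$ with the cost.}
The bound $m_2\leq C\sqrt\cC$ would lose a factor two in the exponent. We improve it by showing that small values of $\Delta$ contribute little to $m_j$. For dyadic $R\in[\rho,r_j]$, \eqref{eq:shells} and the Cauchy--Schwarz inequality give
\[
 \cI_j\big[(|\Delta|+\sqrt q)\one_{\{|\Delta|\leq R\}}\big]\leq C\sum_{\rho\leq r\leq R}\big(r^{2-2\theta}+r^{1-\theta}\big)m_{j+2}\leq CR^{1-\theta}m_{j+2}.
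\]
On $\{|\Delta|>R\}$ we have $|\Delta|+\sqrt q\leq2(|\Delta|^2+q)/R$. By~\eqref{eq:upper}, it follows that
\[
 m_j\leq CR^{1-\theta}m_{j+2}+C\cC/R .
\]
Choose $R$ within a factor two of $\rho^{1/k}$, and iterate this inequality $\lceil k/(1-\theta)\rceil$ times from $j=2$. The number of steps is fixed, so all of them are valid for small $\ell$. Since $(m_j)$ is bounded, we obtain $m_2\leq C(\rho+\rho^{-1/k}\cC)$.

Insert this bound in~\eqref{eq:first}. Since $\rho^{2-2\theta}\to0$, we find $\cC\geq c\rho^{2\theta-1+1/k}$ for small $\ell$. This holds for every bicausal coupling, and $\rho$ is of order $\ell^{k/2}$. Therefore
\[
 \AW(\bP^{\star,\pi^\ell},\bP^{\star,\pi^0})\geq c\,\ell^{\,k(\frac1p-\frac14)+\frac14}.
\]
Together with \eqref{eq:k} and~\eqref{eq:price}, this proves the theorem.
\end{proof}

\begin{remark}[Scope of the results]
Within Assumption~\ref{ass:cost}, the critical power is four in every dimension $d\geq2$. For $d\geq3$, continuity on $\ri\fP$ holds for all costs of power $p$ if and only if $p<4$. We do not decide the case $d=2$, $p=4$, or the case $d=1$, $p\geq4$. We do not claim that the H\"older exponent is optimal when $p=2$ or $d\leq2$. The lower bounds concern the class of costs, and a particular cost may be more stable. They use exact bicausality, and do not address the time-shifted notion of convergence of~\cite{JL}.
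\end{remark}

\appendix

\section{Estimates for the scalar HJB equation}\label{app:scalar}

\begin{lemma}[Scalar solutions]\label{lem:scalar}
The solutions of~\eqref{eq:scalar} have the following properties.
\begin{enumerate}[label=(\alph*)]
\item The function $\varphi_i^\ell$ is smooth on $[0,T)\times\R$ and real analytic in $x$. For $T'<T$, each of its derivatives is bounded on $[0,T']\times\R$ and depends continuously on $\ell$ in the uniform norm.
\item Let $t<T$. If $u_i^\ell(t,\cdot)$ is a translate of $u_i^{\tilde\ell}(t,\cdot)$, then $\ell=\tilde\ell$. If $\ell\neq0$, then $u_i^\ell(t,\cdot)$ is not constant.
\item Suppose that $\psi_i\in C_b^3$. Let $\bar\varphi_i$ be the bounded solution of $\partial_t\bar\varphi_i+\bar w_i=0$, $\bar\varphi_i(T,\cdot)=\psi_i$, where $\bar w_i=\frac12(\partial_x^2\bar\varphi_i-\partial_x\bar\varphi_i)$. Then $\bar w_i$ is bounded and continuous, $\bar w_i(t,\cdot)\not\equiv0$ for each $t$, and $\|w_i^\ell-\ell\bar w_i\|_\infty\leq C\ell^2$ for $|\ell|\leq1$.
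\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $i$.

(a) The equation is convex and uniformly parabolic, and $h$ is smooth. The Evans--Krylov estimate and the interior Schauder estimates~\cite{Kry96} bound all derivatives on $[0,T']\times\R$, locally uniformly in $\ell$. Comparison gives $\|\varphi^\ell-\varphi^{\tilde\ell}\|_\infty\leq|\ell-\tilde\ell|\,\|\psi\|_\infty$, and interpolation gives the continuity of the derivatives in $\ell$. Smooth solutions of a parabolic equation with real analytic nonlinearity are real analytic in the space variable~\cite{Friedman}.

(b) Put $s^\ell=\int_0^1h'(vw^\ell)\,dv\in[\frac12,\frac32]$. Then $\varphi^\ell$ solves the linear equation
\begin{equation}\label{eq:linear}
 \partial_t\varphi^\ell+\tfrac12s^\ell\big(\partial_x^2\varphi^\ell-\partial_x\varphi^\ell\big)=0 .
\end{equation}
By the Feynman--Kac formula, $\varphi^\ell(t,x)=\ell\,\E\psi(x+\zeta_{t,x})$ for random variables $\zeta_{t,x}$ that are bounded in $L^2$. Thus $\varphi^\ell(t,x)\to\ell\psi(\pm\infty)$ as $x\to\pm\infty$. Since $\partial_x^2\varphi^\ell(t,\cdot)$ is bounded, $\partial_x\varphi^\ell(t,x)$ tends to zero at infinity. Hence, as an improper integral,
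\begin{equation}\label{eq:conserved}
 \int_{-\infty}^\infty w^\ell(t,x)\,dx=\frac\ell2\big(\psi(-\infty)-\psi(+\infty)\big).
\end{equation}
This value is unchanged by translations and determines $\ell$. For $\ell\neq0$ it is finite and nonzero, so $w^\ell(t,\cdot)$ is not constant. Both assertions follow because $h'$ is injective.

(c) By the global Evans--Krylov estimate, $s^\ell$ is bounded in a parabolic H\"older space $C^\gamma([0,T]\times\R)$ for $|\ell|\leq1$. The global Schauder estimate for~\eqref{eq:linear} gives $\|\varphi^\ell\|_{C^{2+\gamma}}\leq C|\ell|$. Since $h'(0)=1$, we get $\|(s^\ell-1)w^\ell\|_{C^\gamma}\leq C\ell^2$. The function $\varphi^\ell-\ell\bar\varphi$ solves the constant-coefficient equation with this source term and zero terminal value. A second application of the Schauder estimate gives the stated bound. Finally, \eqref{eq:conserved} holds for $\bar w$ with $\ell=1$, by the same proof.
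\end{proof}

\section{Oscillation of the Weierstrass function}\label{app:weierstrass}

We isolate one frequency of the lacunary series. This is a classical method for such functions; see Johnsen~\cite{Johnsen}.

\begin{lemma}[Oscillation of differences]\label{lem:weierstrass}
Let $g$ be given by~\eqref{eq:fg} with $\theta\in(0,1)$, and let $b_0>0$. There are $c,C>0$ such that, for all real $u,b,b',z$ with $|b|\leq b_0$ and $0<|z|\leq1$,
\[
 \max_{|h|\leq C|z|}\big|g(u+h)-b\,g(u+h-z)-b'\big|\geq c|z|^\theta .
\]
\end{lemma}

\begin{proof}
Set $\tilde g(v)=g(v)-b\,g(v-z)$, and choose $m\geq0$ with $\frac12<2^m|z|\leq1$. Let $\varsigma$ be a Schwartz function such that $\int\varsigma(y)e^{\mathrm isy}\,dy$ equals $1$ at $s=1$ and vanishes for $s\notin(\frac12,2)$. Termwise integration gives
\[
 \int\varsigma(y)\big[\tilde g(u+2^{-m}y)-\tilde g(u)\big]\,dy=\frac{2^{-m\theta}}{2\mathrm i}\,e^{\mathrm i2^mu}\big(1-be^{-\mathrm i2^mz}\big).
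\]
Since $b$ is real, $|1-be^{-\mathrm i2^mz}|=|e^{\mathrm i2^mz}-b|\geq\sin\frac12$. The right side therefore has modulus at least $c\,2^{-m\theta}$.

The bracket is at most $C2^{-m\theta}|y|^\theta$ in absolute value. For a sufficiently large constant $C_1$, the region $|y|>C_1$ thus contributes at most half of this lower bound. Hence $|\tilde g(u+2^{-m}y)-\tilde g(u)|\geq c\,2^{-m\theta}$ for some $|y|\leq C_1$. One of these two values of $\tilde g$ differs from $b'$ by at least half that amount. Since $|z|\leq2^{-m}<2|z|$, the lemma follows.
\end{proof}

\end{document}
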